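\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A Short Proof of the Sharp Asymptotics for Minimax
Goodness-of-Fit Testing in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A response function on $[0,1]^d$, $1\le d\le\infty$, is observed in
Gaussian noise at $n$ uniform random points. Ingster and Sapatinas
found the sharp asymptotics of the minimax error probabilities for
testing that it vanishes, against an ellipsoid with a small $L_2$-ball
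removed. We give a short, self-contained proof of their theorem. The
random design is handled by one inequality, the variance bound for a
sample mean. It yields an expansion of the test statistic, and hence
the upper bounds. The same expansion and a second moment bound for a
prior of random signs yield the lower bounds.

Two of the original assumptions turn out to be unnecessary: the
boundedness of the ellipsoid in $L_p$, $p>4$, and the stability of the
extremal problem. The companion theorem on rates is also obtained.
\end{abstract}

\section{Introduction}

Suppose that the pairs $(x_i,t_i)$ follow the regression model
\begin{equation}\label{model}
x_i=f(t_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the $t_i$ are uniform on $\Delta=[0,1]^d$, $1\le d\le\infty$,
the $\xi_i$ are standard Gaussian, and all these variables are
independent. For an ellipsoid $\CF\subset L_2(\Delta)$ and positive
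radii $r_n\to0$, the problem is to test
\begin{equation}\label{hyp}
H_0: f=0\qquad\text{against}\qquad
H_1: f\in\CF(r_n)=\{f\in\CF:\|f\|\ge r_n\},
\end{equation}
where $\|\cdot\|$ is the $L_2$-norm. We use the normalization of
\cite{IS}, in which the null function is zero and the known noise
variance is one.

For Gaussian white noise, the sharp asymptotics of this problem are
due to Ermakov \cite{E} and Ingster \cite{I}; see also \cite{ISu}.
Ingster and Sapatinas \cite[Theorem 2]{IS} showed that the same
asymptotics hold in the model \eqref{model}. Their result covers
Sobolev smoothness $\sigma>d/4$, whereas the asymptotic equivalence of
the two models in \cite{R} requires $\sigma>d/2$. Comminges and
Dalalyan \cite{CD} extended it to null hypotheses defined by quadratic
functionals and, for the upper bounds, to non-Gaussian noise.

The lower bounds in \cite{IS} are obtained from a Gaussian prior. This
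calls for a perturbation of the extremal problem, a concentration
argument for the prior, an evaluation of the trace of the fourth power
of a random matrix, an expansion of the log-likelihood ratio, and
Hall's limit theorem for degenerate $U$-statistics \cite{H}. The upper
bounds use Hall's theorem again, along with variance estimates that
involve $\|f\|_4$. Both \cite{IS} and \cite{CD} impose an $L_p$-bound,
$p>4$, on the alternatives.

Our aim is to prove the theorem without these steps. We write the test
statistic as a squared norm minus a diagonal term and estimate it in
the mean. Only $\|f\|$ then appears, and the leading term is a weighted
sum of independent $\chi^2$ variables, given the design
(Lemma \ref{LU}). For the lower bounds we put random signs on the
extremal sequence, so that the prior lies exactly in the alternative.
The likelihood ratio need not be expanded: its second moment is so
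small that it must be close to an exponential of the test statistic
(Lemma \ref{LL}).

Several ingredients are borrowed. The extremal problem and the prior
of random signs come from the white noise theory \cite{E,I,ISu}, and
second moment bounds for such priors are familiar in linear regression
\cite{ACP,ITV}. Comparing empirical and population spectra in the
Hilbert--Schmidt norm is a standard device \cite{KG,RBD}. The
principle that a sharp second moment bound and a matching test
determine the optimal error probabilities was formulated by Moitra and
Wein \cite{MW}; our $L_2$ version of it follows Janson's treatment of
small subgraph conditioning \cite{J}. What we need of these ideas is
proved below.

Theorems \ref{T1} and \ref{T2} are numbered as in \cite{IS}. The main
result is Theorem \ref{T2}, and its whole proof consists of
Section \ref{Sext}, Appendix 1 and Section \ref{Sup}. The range of
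thresholds printed in \cite{IS} needs a correction when the hypotheses
are asymptotically perfectly distinguishable; see Remark \ref{Rthr}.

\section{Preliminaries and assumptions}

\subsection{Minimax goodness-of-fit testing}

Write $P_{n,f}$ and $E_{n,f}$ for probability and expectation in the
model \eqref{model}, and $T_n=(t_1,\ldots,t_n)$ for the design. The
errors of a randomized test $\psi$ are
$$
\alpha(\psi)=E_{n,0}\psi,\qquad
\beta(\CF,r_n,\psi)=\sup_{f\in\CF(r_n)}E_{n,f}(1-\psi).
$$
For a fixed $\alpha\in(0,1)$, the two minimax risks are
$$
\beta(\CF,r_n,\alpha)=\inf_{\psi:\,\alpha(\psi)\le\alpha}
\beta(\CF,r_n,\psi),\qquad
\gamma(\CF,r_n)=\inf_\psi\{\alpha(\psi)+\beta(\CF,r_n,\psi)\}.
$$
Throughout, $Z,Z_j,\tilde Z_j$ are independent standard Gaussian
variables, $\Phi$ is their distribution function, and
$H^{(\alpha)}=\Phi^{-1}(1-\alpha)$. Limits refer to $n\to\infty$, and
$\Rightarrow$ means convergence in distribution. We write $|\cdot|$
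and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner
product, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Assumptions}

Fix a countably infinite orthonormal system $\{\phi_l\}_{l\in\CL}$ in
$L_2(\Delta)$ and numbers $c_l\ge0$. With $\theta_l=\int f\phi_l$, put
$$
\CF=\Big\{f=\sum_l\theta_l\phi_l:\ \sum_lc_l^2\theta_l^2\le1\Big\},
\qquad \CN(C)=\{l:c_l<C\},\qquad N(C)=\#\CN(C).
$$
Each theorem specifies a cutoff $C_n\to\infty$, and we abbreviate
$\CN=\CN(C_n)$ and $N=N(C_n)$. Note that $N\to\infty$. The assumptions
keep their labels from \cite{IS}.

\medskip
{\bf (A1)}\quad $N(C)<\infty$ for every $C>0$.

\medskip
{\bf (A2)}\quad $\sum_{l\in\CN(C)}\phi_l^2(t)=N(C)$ for every $C>0$
and $t\in\Delta$.

\medskip
{\bf (A3)}\quad $\sup_{f\in\CF}\|f\|_p<\infty$ for some $p>4$.

\medskip
{\bf (B1)}\quad $N=o(n)$.

\medskip
{\bf (B2)}\quad $N(BC_n)\asymp N(C_n)$ for every $B>0$.

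\subsection{Test statistics}

To weights $w_l=w_{n,l}\ge0$, $l\in\CN$, with $\sum_lw_l^2=2$, we
associate the tests $\psi_n^H=\mathbf{1}_{\{U_n>H\}}$ of \cite{IS},
where
$$
U_n=\frac1n\sum_{1\le i<k\le n}x_ix_kG_n(t_i,t_k),\qquad
G_n(t,t')=\sum_{l\in\CN}w_l\phi_l(t)\phi_l(t').
$$
The size of a signal will be measured by
$$
h_n(f)=\frac n2\sum_{l\in\CN}w_l\theta_l^2
\qquad\text{and}\qquad s_n(f)=\frac{n\|f\|^2}{\sqrt N}.
$$

\section{Rate optimality}

Constant weights suffice for the separation rates.

\begin{theorem}\label{T1}
Let $r_n\to0$, assume {\bf (A1)}--{\bf (A2)}, and let $C_n\to\infty$
satisfy {\bf (B1)}. Put $w_l=\sqrt{2/N}$ and $u_n=nr_n^2/\sqrt{2N}$.

(1) [Lower bounds] If $C_nr_n\le1$ for all large $n$, then
\begin{equation}\label{low}
\beta(\CF,r_n,\alpha)\ge\Phi(H^{(\alpha)}-u_n)+o(1),\qquad
\gamma(\CF,r_n)\ge2\Phi(-u_n/2)+o(1).
\end{equation}

(2) [Upper bounds] If {\bf (A3)} holds, there is a sequence
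$\eta_n\to0$ such that, uniformly in $H\in\R$ and $f\in\CF$,
\begin{align}
\alpha(\psi_n^H)&=1-\Phi(H)+o(1),\label{size}\\
E_{n,f}(1-\psi_n^H)&\le\Phi\big(H-(1-\eta_n)h_n(f)\big)+o(1).
\label{power}
\end{align}
The factor $1-\eta_n$ may be omitted if $h_n(f)=O(1)$, or if
$H\le c\,h_n(f)$ with a fixed $c\in(0,1)$.
\end{theorem}

\section{Sharp optimality}

\subsection{Extremal problem}\label{Sext}

In this section $u_n\ge0$ is defined by
\begin{equation}\label{ext}
u_n^2=\inf_{f\in\CF(r_n)}\frac{n^2}2\sum_l\theta_l^4 .
\end{equation}
This is the extremal problem of \cite{IS}, written in the variables
$\theta_l=v_l/\sqrt n$. Its solution is classical. We derive it here,
since the derivation also gives a bound on $s_n(f)$.

Assume {\bf (A1)}. For $C>\min_lc_l$, let $q_l=(1-c_l^2/C^2)_+$. The
ratio $\sum c_l^2q_l/\sum q_l$ is continuous in $C$ and less than
$C^2$. It tends to infinity with $C$, because $\sum q_l\to\infty$
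while, for each $M$, the indices with $c_l<M$ contribute at most
$N(M)$ to this sum. For large $n$ the ratio therefore equals
$r_n^{-2}$ at some $C=C_n>1/r_n$. With this cutoff, set
\begin{equation}\label{weights}
w_l=\frac{q_l}{(\frac12\sum_jq_j^2)^{1/2}},\qquad
\theta_l^*=r_n\Big(\frac{q_l}{\sum_jq_j}\Big)^{1/2},\qquad
f^*=\sum_{l\in\CN}\theta_l^*\phi_l .
\end{equation}

\begin{lemma}\label{LE}
The function $f^*$ belongs to $\CF(r_n)$ and attains the infimum
\eqref{ext}, and $(\theta_l^*)^2=u_nw_l/n$. Every $f\in\CF(r_n)$
satisfies
\begin{equation}\label{hs}
h_n(f)\ge u_n,\qquad s_n(f)\le\sqrt2\,h_n(f).
\end{equation}
\end{lemma}
{\bf Proof}. We have $\|f^*\|=r_n$ and, by the choice of $C$,
$\sum c_l^2(\theta_l^*)^2=1$. Define $u>0$ by
$(\theta_l^*)^2=uw_l/n$, so that $h_n(f^*)=u$. For $f\in\CF(r_n)$,
$$
\sum_lq_l\theta_l^2\ \ge\ \sum_l(1-c_l^2/C^2)\theta_l^2\ \ge\
\|f\|^2-C^{-2}\ \ge\ \frac{\|f\|^2}{r_n^2}\,(r_n^2-C^{-2}),
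$$
with equality throughout for $f^*$. Hence
$h_n(f)\ge u\|f\|^2/r_n^2\ge u$. The Cauchy--Schwarz inequality gives
$\frac{n^2}2\sum\theta_l^4\ge h_n^2(f)\ge u^2$, again with equality
for $f^*$, so $u=u_n$. Finally, $nr_n^2=u\sum w_l\le u\sqrt{2N}$, and
therefore $s_n(f)\le\sqrt2\,u\|f\|^2/r_n^2\le\sqrt2\,h_n(f)$. \eop

\subsection{Sharp asymptotics}

\begin{theorem}\label{T2}
Let $r_n\to0$, and take $u_n$, $C_n$ and $w_l$ from Section
\ref{Sext}. Assume {\bf (A1)}--{\bf (A2)} and {\bf (B1)}--{\bf (B2)}.

(1) [Lower bounds] We have
$$
\beta(\CF,r_n,\alpha)\ge\Phi(H^{(\alpha)}-u_n)+o(1),\qquad
\gamma(\CF,r_n)\ge2\Phi(-u_n/2)+o(1).
$$

(2) [Upper bounds] There is a sequence $\eta_n\to0$ such that,
uniformly in $H\in\R$, we have $\alpha(\psi_n^H)=1-\Phi(H)+o(1)$ and
\begin{equation}\label{up1}
\beta(\CF,r_n,\psi_n^H)\le\Phi\big(H-(1-\eta_n)u_n\big)+o(1).
\end{equation}
Moreover,
\begin{equation}\label{up2}
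\beta(\CF,r_n,\psi_n^H)\le\Phi(H-u_n)+o(1)
\end{equation}
uniformly in $H\le cu_n$ for each fixed $c\in(0,1)$, and uniformly in
$H\in\R$ if $u_n=O(1)$.
\end{theorem}

Thus the thresholds $H=H^{(\alpha)}$ and $H=u_n/2$ attain the two
lower bounds, whatever the behaviour of $u_n$.

\begin{remark}\label{Rthr}{\rm
In \cite{IS} the range for \eqref{up2} is printed as $u_n\ge cH$,
$c\in(0,1)$. Theorem \ref{T2} covers this range when $u_n=O(1)$. For
unbounded $u_n$ the constant belongs on the other side, which is where
it stands in the proof in \cite[Section 9.2]{IS}. The same applies to
Theorem \ref{T1}, with $h_n(f)$ in place of $u_n$.

Indeed, the printed range admits $H=u_n-1$, for which \eqref{up2} can
fail. Take a periodic Sobolev ellipsoid with $d=\sigma=1$, and first
keep the radius fixed and small. Then $f^*$ and the weights are fixed,
$u_n$ is proportional to $n$, and $E_{n,f^*}U_n=(1-1/n)u_n$. Under
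$f^*$, the variable $2U_n/(n-1)$ is a nondegenerate $U$-statistic with
a fixed square-integrable kernel. By Hoeffding's theorem \cite{Ho},
$(U_n-u_n)/\sqrt n$ has a centered Gaussian limit with positive
variance. Hence $P_{n,f^*}(U_n\le u_n-1)\to1/2>\Phi(-1)$. By a
diagonal argument this persists when $r_n\to0$ slowly enough, and then
all the assumptions of \cite{IS} hold.}
\end{remark}

\section{Some general remarks}

\subsection{The assumptions that have been removed}

Theorem 2 of \cite{IS} also assumes {\bf (A3)} and $\liminf u_n>0$ for
the upper bounds. For the lower bounds it assumes a condition
{\bf (C1)}, which says that the order of $u_n$ is unchanged when $r_n$
is multiplied by a factor $B_n\asymp1$. None of these is used in our
Theorem \ref{T2}.

This matters for the Sloan--Wo\'zniakowski ellipsoids, where
$c_l=\prod_{j:\,l_j\ne0}j^s|2\pi l_j|^\sigma$ and $\sigma\ne s$. In
\cite[Section 6.5]{IS}, assumption {\bf (A3)} could be checked only
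for $\min(\sigma,s)>1/2$, while the other assumptions were checked, at
the separation rate, for $\min(\sigma,s)>1/4$. The sharp asymptotics
stated there therefore hold in the larger range.

\subsection{Weakening assumption (A2)}

The proofs need only $\sup_t\sum_{l\in\CN}\phi_l^2(t)=O(N)$ in place
of {\bf (A2)}; this changes nothing but constants in the error terms.
Both theorems thus hold under this condition with $N=o(n)$. In the
same situation \cite[Section 7.5]{IS} requires $N=o(n^{2/3})$, and the
lower bound of \cite[Theorem 2]{CD} requires $N\log N=o(n)$.

\section{Appendix 1: proof of lower bounds}

In both theorems there is a constant $\kappa$ such that
\begin{equation}\label{flat}
\max_{l\in\CN}w_l\le\kappa/\sqrt N .
\end{equation}
For the weights \eqref{weights} this follows from $q_l\le1$ and
$\sum q_l^2\ge(3/4)^2N(C_n/2)\asymp N$, by {\bf (B2)}. Sections
\ref{SD}--\ref{SL} use only \eqref{flat}, $\sum w_l^2=2$, {\bf (A2)},
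{\bf (B1)} and $N\to\infty$. We take $n$ so large that $N\le n$.

\subsection{Correlation matrix}\label{SD}

Let $a(t)=(\sqrt{w_l}\,\phi_l(t))_{l\in\CN}\in\R^N$ and $a_i=a(t_i)$.
Then $G_n(t_i,t_k)=\langle a_i,a_k\rangle$, and
$|a(t)|^2\le\kappa\sqrt N$ by {\bf (A2)}. Since the $t_i$ are
independent, every $g\in L_2(\Delta)$ satisfies
\begin{equation}\label{mean}
E\Big|\frac1n\sum_{i=1}^ng(t_i)a_i-\int ga\Big|^2
\le\frac1n\int g^2|a|^2\le\frac{\kappa\sqrt N}{n}\,\|g\|^2 .
\end{equation}

Consider the matrix $D=n^{-1}\sum_ia_ia_i^\top$, whose mean is
$W=\operatorname{diag}(w_l)$. Applying \eqref{mean} to
$g=\sqrt{w_l}\,\phi_l$ and summing over $l\in\CN$, we get
$E\|D-W\|_F^2\le\kappa^2N/n\to0$. Let $\lambda_j\ge0$ be the
eigenvalues of $D$, and $\lambda_*$ the largest of them. The triangle
inequality gives $\lambda_*\le\kappa/\sqrt N+\|D-W\|_F$ and
$\big|\|D\|_F-\sqrt2\big|\le\|D-W\|_F$. Hence
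\begin{equation}\label{spec}
E\lambda_*\to0,\qquad\sum_j\lambda_j^2\to2\quad\text{in probability}.
\end{equation}

\subsection{Expansion of the test statistic}

\begin{lemma}\label{LU}
There are numbers $\delta_n\to0$ and random variables
$\zeta_n\Rightarrow Z$, the latter depending only on the design and
the noise, such that
$$
E_{n,f}|U_n-\zeta_n-h_n(f)|\le\delta_n\big(1+s_n(f)\big)
\qquad\text{for all } f\in L_2(\Delta).
$$
\end{lemma}
{\bf Proof}. Put $y=n^{-1/2}\sum_i\xi_ia_i$ and
$\zeta_n=(|y|^2-\tr D)/2$. Given $T_n$, the vector $y$ is centered
Gaussian with covariance $D$, so $\zeta_n$ has the law of
$\frac12\sum_j\lambda_j(Z_j^2-1)$. Its conditional characteristic
function at a fixed $\tau\in\R$ is
$$
\prod_j\frac{e^{-\mathrm{i}\tau\lambda_j/2}}
{(1-\mathrm{i}\tau\lambda_j)^{1/2}}
=\exp\Big(-\frac{\tau^2}4\sum_j\lambda_j^2
+O\Big(\lambda_*\sum_j\lambda_j^2\Big)\Big).
$$
By \eqref{spec} and bounded convergence, $\zeta_n\Rightarrow Z$.

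Next write $s=s_n(f)$, $b=n^{-1/2}\sum_if(t_i)a_i$ and
$m=Eb=(\sqrt{nw_l}\,\theta_l)_{l\in\CN}$. By \eqref{flat} and
\eqref{mean},
$$
|m|^2=2h_n(f)\le\kappa s,\qquad
E|b-m|^2\le\kappa\sqrt N\|f\|^2=\kappa sN/n,\qquad
E|b|^2\le2\kappa s .
$$
Since $2U_n=|y+b|^2-n^{-1}\sum_ix_i^2|a_i|^2$ and
$\tr D=n^{-1}\sum_i|a_i|^2$, we have the identity
$$
2\big(U_n-\zeta_n-h_n(f)\big)=\langle b-m,b+m\rangle
+2\langle y,b\rangle-\frac1n\sum_i(x_i^2-1)|a_i|^2 .
$$
We bound the three terms in the mean. By the Cauchy--Schwarz
inequality,
$$
E|\langle b-m,b+m\rangle|=O\big(s\sqrt{N/n}\big).
$$
Given $T_n$, the variable $\langle y,b\rangle$ is centered with
variance $b^\top Db\le\lambda_*|b|^2$, so
$$
E|\langle y,b\rangle|\le E\big(\lambda_*^{1/2}|b|\big)
\le(2\kappa s\,E\lambda_*)^{1/2}.
$$
Finally, $x_i^2-1$ is the sum of $f^2(t_i)$ and
$\xi_i^2-1+2\xi_if(t_i)$. The latter variable is centered given $t_i$
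and has variance $2+4\|f\|^2\le2+4s$. Using independence and
$|a_i|^2\le\kappa\sqrt N$, we obtain
$$
E\Big|\frac1n\sum_i(x_i^2-1)|a_i|^2\Big|
\le\kappa sN/n+\kappa\sqrt{(2+4s)N/n}.
$$
The lemma follows, with $\delta_n$ equal to $(N/n+E\lambda_*)^{1/2}$
times a constant that depends only on $\kappa$. \eop

\subsection{Prior and Bayesian likelihood ratio}\label{SL}

\begin{lemma}\label{LL}
Let $u_n\ge0$ be any sequence such that $\CF(r_n)$ contains all the
functions
$$
f_\e=\sum_{l\in\CN}\e_l\sqrt{u_nw_l/n}\;\phi_l
=\sqrt{u_n/n}\,\langle\e,a(\cdot)\rangle,\qquad\e\in\{-1,1\}^{\CN}.
$$
Then the lower bounds \eqref{low} hold.
\end{lemma}
{\bf Proof}. Passing to subsequences, we may assume that $u_n\to u$.
We may also assume $u<\infty$, since otherwise \eqref{low} is trivial.
Let $P_\pi$ be the uniform mixture of the measures $P_{n,f_\e}$, and
let $L_n=dP_\pi/dP_{n,0}$. We have $h_n(f_\e)=u_n$ and
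$s_n(f_\e)\le\kappa u_n$, so Lemma \ref{LU} gives
\begin{equation}\label{two}
U_n\Rightarrow Z\ \text{ under }P_{n,0},\qquad
U_n\Rightarrow Z+u\ \text{ under }P_\pi .
\end{equation}
The likelihood ratio of these two limit laws is
$\Lambda(z)=e^{uz-u^2/2}$, and $E\Lambda^2(Z)=e^{u^2}$.

We first bound the second moment of $L_n$. For independent uniform
sign vectors $\e,\tilde\e$, integration over the noise gives
$$
E_{n,0}(L_n^2\mid T_n)
=E_{\e,\tilde\e}\exp\Big(\sum_if_\e(t_i)f_{\tilde\e}(t_i)\Big)
=E_{\e,\tilde\e}\exp(u_n\e^\top D\tilde\e).
$$
As $\cosh x\le e^{x^2/2}$, this can only increase when $\e$, and then
$\tilde\e$, is replaced by a standard Gaussian vector. Diagonalizing
$D$, we find on the event $u_n\lambda_*<1$ that
$$
E_{n,0}(L_n^2\mid T_n)
\le\prod_jE\big(e^{u_n\lambda_jZ_j\tilde Z_j}\mid T_n\big)
=\prod_j(1-u_n^2\lambda_j^2)^{-1/2}.
$$
By \eqref{spec}, the product tends to $e^{u^2}$ in probability. Hence
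there are events $\Omega_n$, determined by $T_n$ and of probability
tending to one, such that
$E_{n,0}(L_n^2\mathbf{1}_{\Omega_n})\le E\Lambda^2(Z)+o(1)$. Their
probability is the same under $P_{n,0}$ and $P_\pi$.

This bound and \eqref{two} identify $L_n$. For fixed $M>0$ the
function $\Lambda_M=\min(\Lambda,M)$ is bounded and continuous, so
\begin{align*}
E_{n,0}\big(L_n\mathbf{1}_{\Omega_n}-\Lambda_M(U_n)\big)^2
&=E_{n,0}(L_n^2\mathbf{1}_{\Omega_n})
-2E_\pi\big(\Lambda_M(U_n)\mathbf{1}_{\Omega_n}\big)
+E_{n,0}\Lambda_M^2(U_n)\\
&\le E\Lambda^2(Z)-2E\big(\Lambda(Z)\Lambda_M(Z)\big)
+E\Lambda_M^2(Z)+o(1)\\
&=E\big(\Lambda(Z)-\Lambda_M(Z)\big)^2+o(1).
\end{align*}
Let $n\to\infty$ and then $M\to\infty$. Since $\Lambda(U_n)$ is tight,
we conclude that $L_n-\Lambda(U_n)\to0$ in $P_{n,0}$-probability. In
particular, $L_n\Rightarrow\Lambda(Z)$ under $P_{n,0}$.

Now fix $H\in\R$ and put $k=\Lambda(H)$. Because all the $f_\e$ lie in
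$\CF(r_n)$, every test $\psi$ satisfies
$$
k\,\alpha(\psi)+\beta(\CF,r_n,\psi)
\ge E_{n,0}\big(k\psi+L_n(1-\psi)\big)\ge E_{n,0}\min(k,L_n).
$$
The right-hand side does not depend on $\psi$ and tends to
$$
E\min(k,\Lambda(Z))=k(1-\Phi(H))+\Phi(H-u).
$$
The choice $H=H^{(\alpha)}$ gives the first bound in \eqref{low}. The
choice $H=u/2$, for which $k=1$, gives the second. \eop

\subsection{Lower bounds for Theorems \ref{T2} and \ref{T1}}

In Theorem \ref{T2}, the coefficients of $f_\e$ are $\pm\theta_l^*$,
so $f_\e\in\CF(r_n)$ by Lemma \ref{LE}. In Theorem \ref{T1} they are
$\pm r_n/\sqrt N$, so $\|f_\e\|=r_n$ and
$\sum c_l^2\theta_l^2\le C_n^2r_n^2\le1$. Lemma \ref{LL} therefore
gives part (1) of both theorems. \eop

\section{Appendix 2: proof of upper bounds}

\subsection{Upper bounds for Theorem \ref{T2}}\label{Sup}

Lemma \ref{LU} with $f=0$ gives $U_n\Rightarrow Z$ under $P_{n,0}$.
Since $\Phi$ is continuous, \eqref{size} follows uniformly in $H$. By
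Lemma \ref{LU} and \eqref{hs}, there is a positive sequence
$\eta_n\to0$ such that
\begin{equation}\label{rel}
E_{n,f}|U_n-\zeta_n-h_n(f)|\le\eta_n^2\big(1+h_n(f)\big)
\end{equation}
for all $f\in\CF(r_n)$. Markov's inequality now yields
\begin{align*}
P_{n,f}(U_n\le H)
&\le P\big(\zeta_n\le H-h_n(f)+\eta_n(1+h_n(f))\big)+\eta_n\\
&=\Phi\big(H-(1-\eta_n)h_n(f)\big)+o(1),
\end{align*}
uniformly in $H$ and $f$. As $h_n(f)\ge u_n$, this proves \eqref{up1}.

Along a subsequence on which $u_n$ is bounded, $\eta_nu_n\to0$, and
\eqref{up1} gives \eqref{up2} for all $H$. Along a subsequence on
which $u_n\to\infty$, the right-hand side of \eqref{up1} tends to zero
uniformly in $H\le cu_n$. Theorem \ref{T2} is proved. \eop

\subsection{Upper bounds for Theorem \ref{T1}}

By the argument of Section \ref{Sup}, with $h_n(f)$ in place of $u_n$,
it is enough to prove \eqref{rel} for all $f\in\CF$. The cutoff is now
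arbitrary, so \eqref{hs} is not available, and we use {\bf (A3)}
instead.

Write $h=h_n(f)$ and $U_n=U_n^0+V_n$, where $U_n^0$ is computed from
the $\xi_i$ in place of the $x_i$. Lemma \ref{LU} with $f=0$ gives
$E|U_n^0-\zeta_n|\to0$. Further, $V_n=n^{-1}\sum_{i<k}K_{ik}$ with
$K_{ik}=(x_ix_k-\xi_i\xi_k)G_n(t_i,t_k)$, and
$$
EV_n=(1-1/n)h,\qquad E(K_{12}\mid t_1,\xi_1)=x_1g(t_1),\qquad
g=\sqrt{2/N}\sum_{l\in\CN}\theta_l\phi_l .
$$
Here $n\|g\|^2=\sqrt{8/N}\,h$. By {\bf (A2)}, we have
$\int G_n^2(t,t')\,dt'=2$ and
$\|g\|_4^2\le\|g\|_\infty\|g\|\le\sqrt N\|g\|^2$. Also,
$$
E\big((x_1x_2-\xi_1\xi_2)^2\mid T_n\big)
\le f^2(t_1)+f^2(t_2)+\tfrac12\big(f^4(t_1)+f^4(t_2)\big).
$$
Two terms $K_{ik}$ with disjoint indices are independent, and two with
one common index have covariance $\Var(x_1g(t_1))$. Therefore
\begin{align*}
\Var V_n&\le\tfrac12EK_{12}^2+n\int(1+f^2)g^2\\
&\le2\|f\|^2+\|f\|_4^4+\sqrt8\,h\,\big(N^{-1/2}+\|f\|_4^2\big).
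\end{align*}

Take any sequence $f=f_n\in\CF$. Along a subsequence with
$h\to\infty$, assumption {\bf (A3)} gives $\Var V_n=O(h)=o(h^2)$.
Along a subsequence with $h=O(1)$, we have
$\|f\|^2\le\sqrt{2N}\,h/n+C_n^{-2}\to0$. Then $\|f\|_4\to0$ by
{\bf (A3)} and H\"older's inequality, and so $\Var V_n\to0$. Thus
$E|V_n-h|=o(1+h)$ uniformly on $\CF$, which gives \eqref{rel}.
Theorem \ref{T1} is proved. \eop

\end{document}
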